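\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\WDE}{\mathrm{WDE}}
\newcommand{\bpi}{\bar{\pi}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem{rema}{Remark}

\title{Efficient Experiments Under Stochastic Congestion\\ Without a Queueing Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study price experiments in service systems where customers interfere with one another through congestion. Li, Johari, Kuang and Wager showed that, for a stationary queue with one exponential server and a finite buffer, an estimator built on the queueing model improves on the standard analysis of a switchback. We show that the same accuracy is available with no model of the queue. Our main structural requirement is that price act only through joining decisions, which depend on a logged congestion signal. Subject to moment and forgetting conditions, the rest of the system may be unknown, non-Markovian, partly hidden and non-stationary. We give an asymptotically normal estimator and prove that it is locally asymptotically minimax over all adaptive designs, even against competitors who know the service mechanism. In the model of Li et al.\ it matches their best variance, and it has strictly smaller variance when declined offers are logged. We also prove their conjecture that their three central limit theorems extend to the $M/M/1$ queue.
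\end{abstract}

\section{Introduction}

A customer who joins a queue makes the service less attractive to those who come later. The effect of a price change on a congested system is therefore not the sum of its effects on individual customers, and an experiment must account for the difference. Switchback experiments do so by holding each price for a long time.

Li, Johari, Kuang and Wager \cite{LJKW} showed that one can do better when the congestion mechanism is known. In a birth--death queue, detailed balance expresses the policy gradient as a weighted sum of the direct effects of price at each queue length. The asymptotic variance of the resulting weighted direct effect (WDE) estimator never exceeds that of the standard switchback estimator, and the WDE estimator remains valid when prices are randomized customer by customer.

These guarantees depend on the model. They are proved for one exponential server of known rate, a finite buffer and time-invariant arrivals. With deterministic service the WDE estimator can miss about a third of the gradient (Section~\ref{sec:illus}). They also leave open whether another design or estimator could be more accurate. This paper asks what the best possible accuracy is, and how much of the model is needed to reach it.

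\subsection{Overview of Main Results}

Consider an experiment of length $T$ with prices $p\pm\zeta$. We keep the demand side of the model of \cite{LJKW} and leave the service side unspecified. Our \emph{reweighted decision} (RD) estimator first estimates how often customers join at each signal and price. It then weights each reward by an estimated likelihood ratio of the joining decisions that came shortly before it. There are three main results.

\begin{enumerate}
\item \emph{A central limit theorem without a queueing model} (Theorem~\ref{th:clt}). The RD estimator is asymptotically normal with variance $\sigma^2/(T\zeta^2)$, for an explicit $\sigma^2$. The theorem covers multi-server queues, general service times, unbounded queues and, when offers are logged, arbitrarily fast changes in the arrival rate. It allows any balanced design, adaptive or not, with no condition on carryover. For the global treatment effect it requires only $\zeta\le T^{-\varepsilon}$ for some $\varepsilon>0$, whereas \cite{LJKW} assumes $\zeta=o(T^{-1/4})$.

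\item \emph{A matching lower bound} (Theorem~\ref{th:lower}). No adaptive design with prices in $[p-\zeta,p+\zeta]$, and no estimator, improves on $\sigma^2$ in the local minimax sense. This holds even for an experimenter who knows the service mechanism and sees its hidden state.

\item \emph{Consequences for the birth--death queue} (Theorem~\ref{th:bd}). In the setting of \cite{LJKW}, $\sigma^2$ converges to the WDE variance, which is therefore optimal for the data used there. Logging declined offers multiplies each term of that variance by the corresponding balking probability. The three central limit theorems of \cite{LJKW} extend to infinite buffers, including the $M/M/1$ case conjectured in their Remark~4.
\end{enumerate}

The model is dispensable because of a separation of scales. Natural fluctuations in the number of joining customers reveal the value of one more customer at a rate close to $T^{-1/2}$. The slope of demand can be learned only at the slower rate $(T\zeta^2)^{-1/2}$, so it alone determines the limit.

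\subsection{Literature Review}

\paragraph{Experiments under Temporal Interference}
The closest work is \cite{LJKW}. We take from it the problem, the designs, and the idea of combining state-specific direct effects. For finite, observed, time-homogeneous Markov chains, Glynn, Johari and Rasouli \cite{GJR} characterize efficient adaptive designs, and Chen, Simchi-Levi and Wang \cite{CSW} reduce variance by sharing data between arms when treatment is local. Farias et al.\ \cite{FLPZ} introduce the differences-in-Q estimator, whose bias is of second order in the size of the intervention. Jia et al.\ \cite{JJSZ} combine it with Little's law for scheduling experiments.

For hidden states and non-stationary dynamics, Johari, Peng and Xing \cite{JPX} propose the truncated policy gradient estimator. With window $k$, intervention size $\delta$ and a fixed mixing rate $\gamma$, they bound its bias by $O(\delta^2+\gamma^k\delta)$ and its variance by $O(k^2/T)$. They do not need our assumption on how price acts. With that assumption, we remove the second-order bias and the growth of the variance with the window, and we obtain the optimal constant. Lai and Wager \cite{LW} study doubly robust estimation of infinitesimal policy effects from many independent trajectories; we observe one.

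\paragraph{Likelihood Ratios and Efficiency Bounds}
Several of our tools are known. Theorem~\ref{th:rep} is a form of the likelihood-ratio derivative of Reiman and Weiss \cite{RW} and Glynn \cite{Gl}. Importance weights restricted to a recent window were analyzed by Hu and Wager \cite{HW}. Saito and Joachims \cite{SJ} weight an intermediate variable in place of the action, and Sakhi, Gilotte and Rohde \cite{SGR} use importance weights to exploit similarity between the arms of an A/B test. Our lower bound uses an auxiliary observation to top up the information of an adaptive design, as in Armstrong \cite{Ar}. Our contribution is to show that estimated weights on joining decisions attain the exact bound, from one trajectory of an unknown system.

\section{A General Model of Stochastic Congestion}

The horizon $T$ is an integer, and \emph{slot} $j$ is the interval $(j-1,j]$. An arriving customer has a logged \emph{signal} $x\in\{0,1,\dots\}$, such as the queue length or a quoted delay. The customer is offered the price $p+\zeta z$, where $z\in[-1,1]$ is a \emph{label}. Three components generate the data.
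\begin{itemize}
\item The \emph{system} produces arrivals, signals, hidden states, and a logged reward $R_j$ for each slot. It may use its own past and past joining decisions in any way, but it does not use labels.
\item The \emph{design} chooses labels, possibly at random and using the past.
\item A \emph{table} $\theta(x,z)$ governs joining. The true table is $\theta^*(x,z)=\lambda_x(p+\zeta z)$, for unknown functions $\lambda_x(\cdot)$.
\end{itemize}
Let $\F_t$ be the full history and $\PP_\theta$ the law under table $\theta$. We treat two kinds of data together.

\paragraph{Join logging}
As in \cite{LJKW}, customers who decline leave no trace. The signal is a predictable process $X_t$ observed at all times, and the design specifies a predictable label distribution $e_t(dz)$. Joins with label in $dz$ have $\F_t$-intensity $\theta(X_t,z)e_t(dz)$. The \emph{exposure} is the measure $A(dt,x,dz)=\one\{X_t=x\}e_t(dz)\,dt$. We put $v(\theta)=\theta$, $\eta(\theta)=\log\theta$ and $\psi(\theta)=\theta$.

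\paragraph{Offer logging}
Every offer is recorded. Given everything before the decision, the customer joins with probability $\theta(x,z)$. The exposure $A$ counts offers, which need not be Poisson. We put $v(\theta)=\theta(1-\theta)$, $\eta(\theta)=\log\{\theta/(1-\theta)\}$ and $\psi(\theta)=-\log(1-\theta)$.

\medskip
Let $N(dt,x,dz)$ count joins. Signals at which joining is impossible, such as a full buffer, are left out of $A$ and $N$. In both cases $\eta'=1/v$ and $\psi'=\theta/v$, and $dN-\theta\,dA$ is a martingale increment with conditional variance $v(\theta)\,dA$. The system and the design do not depend on the table. Hence replacing $\theta$ by $\theta'$ during an interval $I$ has the usual Poisson or Bernoulli likelihood ratio \cite[Section II.7]{ABGK}
\begin{equation}\label{eq:LR}
\Lambda_I(\theta',\theta)=\exp\Big(\int_I\{\eta(\theta')-\eta(\theta)\}\,dN-\int_I\{\psi(\theta')-\psi(\theta)\}\,dA\Big).
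\end{equation}
We write $A_{xz}(I)$ and $N_{xz}(I)$ for totals over $I$ at signal $x$ and label $z$. We omit $z$ when summing over labels, and omit $I$ when $I=(0,T]$.

A table $a=(a_x)$ is \emph{flat} if it does not depend on the label. Under a flat table the law of the system does not depend on the design, and we set $V(a)=T^{-1}\sum_j\E_aR_j$. Writing $V(p')$ for the value of the flat table $(\lambda_x(p'))_x$, our targets are the policy gradient $V'(p)$ and the scaled global treatment effect
\[
\tau=\frac{V(p+\zeta)-V(p-\zeta)}{2\zeta}.
\]
We abbreviate $\lambda_x=\lambda_x(p)$, $\lambda_x^\pm=\lambda_x(p\pm\zeta)$, $v_x=v(\lambda_x)$ and $\PP_0=\PP_\lambda$. The norm on tables is the supremum norm. All objects may depend on $T$, provided the constants in the assumptions do not.

\begin{assu}[Demand]\label{as:demand}
There is $b>0$ such that, for all $x$ and $|p'-p|\le b$, we have $v(\lambda_x(p'))\ge b$, and $\lambda_x(p')$, $|\lambda_x'(p')|$, $|\lambda_x''(p')|$ are at most $1/b$.
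\end{assu}

Fix $\delta_0\in(0,b/2]$ and call $\theta$ \emph{admissible} if $\|\theta-\lambda\|\le\delta_0$. Let $U_j$ be $1+|R_j|$ plus the number of joins, the exposure, and the largest signal in slot $j$. Let $\omega_j$ consist of $R_j$ and the exposure measure in slot $j$, with labels erased.

\begin{assu}[Moments]\label{as:mom}
For every $r$ there is $C_r$ such that $\E U_j^r\le C_r$ for all $j$ and all designs, whenever customers follow one admissible table up to some integer time and another afterwards.
\end{assu}

\begin{assu}[Forgetting]\label{as:forget}
There is a fixed nonincreasing function $\rho>0$, with $\rho(n)=O(n^{-r})$ for every $r$, such that for all designs, admissible $\theta$, admissible flat $a$ and integers $0\le s<j\le T$,
\[
\E_\theta\big\|\PP_a(\omega_j\in\cdot\mid\F_s)-\PP_a(\omega_j\in\cdot)\big\|_{\mathrm{TV}}\le\rho(j-s).
\]
\end{assu}

Forgetting is required only on average over the state at time $s$. This is what admits unbounded queues.

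\begin{prop}[Examples]\label{pr:ex}
Let offers be Poisson with any deterministic rate $\nu(t)\le\bar\nu$, and let a customer who finds $k$ others join with probability $q_k(p)$. (Under join logging, take $\nu$ constant and $\lambda_k=\nu q_k$.) Service is first-come-first-served, with i.i.d.\ requirements distributed as $\xi$. The system starts empty, and $R_j$ is the number of joins, the number of completions, or the integrated queue length in slot $j$. Assumptions~\ref{as:mom} and~\ref{as:forget} hold for small $\delta_0$ in each of these cases.
\begin{enumerate}
\item[(i)] The capacity $K$ is finite, the number of servers is arbitrary, and for some $s_0$ we have $\PP(\xi>s+s_0)\le\PP(\xi>s)/2$ for all $s\ge0$.
\item[(ii)] There is one exponential server of rate $\mu$, and either $K<\infty$ or $\bar\nu\limsup_kq_k(p)<\mu$. Here any fixed initial queue length is allowed.
\item[(iii)] There is one server, $K=\infty$, all moments of $\xi$ are finite, and $\bar\nu\sup_kq_k(p)\,\E\xi<1$.
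\end{enumerate}
In (i) and (ii), $\rho$ decays geometrically.
\end{prop}

\subsection{A covariance representation of the policy gradient}

Let $M^0_x(I)=N_x(I)-\lambda_xA_x(I)$ be the excess number of joins at signal $x$. Define
\begin{equation}\label{eq:def}
\pi_x=\frac{\E_0A_x}{T},\qquad
w_x=\frac{1}{Tv_x}\operatorname{Cov}_0\Big(\sum_jR_j,\;M^0_x\Big),\qquad
\sigma^2=\sum_{x:\pi_x>0}\frac{w_x^2v_x}{\pi_x}.
\end{equation}

\begin{theo}[Representation]\label{th:rep}
Under Assumptions~\ref{as:demand}--\ref{as:forget}, $w_x$ is the derivative of $V(a)$ in $a_x$ at $a=\lambda$, and
\[
V'(p)=\sum_xw_x\lambda_x'(p),\qquad |w_x|\le C\pi_x^{3/4},\qquad
\sigma^2\le\frac1T\operatorname{Var}_0\Big(\sum_jR_j\Big).
\]
\end{theo}

Thus $\sigma^2$ is the part of the variance rate of the reward that is explained by linear regression on the excess joins. We assume throughout that $\liminf_T\sigma>0$.

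\subsection{Plug-in estimation by reweighting}

Suppose that all labels are $\pm1$. Let $\X=\{x:A_x\ge T^{1/3}\}$, and put $\hat\lambda_x^z=N_{xz}/A_{xz}$ for $x\in\X$. Choose an integer window length $L$ and let $I_j=(j-L,j]$. For $z=\pm$, define
\[
\hat\ell_j^{\,z}=\exp\sum_{x\in\X}\Big[\{\eta(\hat\lambda_x^z)-\eta(\hat\lambda_x^{-z})\}N_{x,-z}(I_j)-\{\psi(\hat\lambda_x^z)-\psi(\hat\lambda_x^{-z})\}A_{x,-z}(I_j)\Big].
\]
This estimates how much more likely the decisions in the window would have been if every customer had received label $z$. The reweighted decision estimator is
\begin{equation}\label{eq:RD}
\hat\tau_{\RD}=\frac{1}{2\zeta T}\sum_{j=L+1}^T\big(\hat\ell_j^{\,+}-\hat\ell_j^{\,-}\big)R_j,
\end{equation}
set to zero if undefined. It uses no information about servers, service times or routing.

\section{Asymptotic Behavior without Stationarity}

\begin{assu}[Perturbation and window]\label{as:zeta}
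For a fixed $\varepsilon\in(0,1/2)$, $0<\zeta\le T^{-\varepsilon}$. Also $L=T^{o(1)}$, and $\rho(L)=O(T^{-r})$ for every $r$.
\end{assu}

Such an $L$ always exists. Under geometric forgetting one may take $L=\lceil\log^2T\rceil$, whatever the rate.

\begin{assu}[Balance]\label{as:bal}
All labels are $\pm1$, and $\max_{x\in\X}|A_{x+}/A_x-1/2|\to0$ in probability.
\end{assu}

Three designs are considered in \cite{LJKW}. The \emph{user-level} design tosses a fair coin for each customer; under join logging this means that $e_t$ is uniform on $\{\pm1\}$. The \emph{interval switchback} tosses a coin every $l$ time units. The \emph{regenerative switchback} tosses a coin whenever the queue length enters a fixed state.

\begin{prop}[Balanced designs]\label{pr:bal}
Under Assumptions~\ref{as:demand}--\ref{as:zeta}, the user-level design and all interval switchbacks with $l\le T^{1/4}$ satisfy Assumption~\ref{as:bal}. In the birth--death queue of Section~\ref{sec:bd} with join logging, so do the regenerative switchback and all interval switchbacks with $l=o(T)$.
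\end{prop}

Our main result follows. The theorems are proved in Section~\ref{sec:proofs}, and the lemmas and propositions in Appendix~\ref{app}.

\begin{theo}[Reweighted decision estimator]\label{th:clt}
Under Assumptions~\ref{as:demand}--\ref{as:bal}, with either kind of logging,
\[
\frac{\sqrt{T\zeta^2}}{\sigma}\big(\hat\tau_{\RD}-\tau\big)\Rightarrow\N(0,1).
\]
The same holds with $V'(p)$ in place of $\tau$ if $\sqrt T\zeta^2\to0$, or if $\varepsilon>1/6$ and the third derivatives of the $\lambda_x(\cdot)$ are uniformly bounded near $p$.
\end{theo}

\begin{rema}[Size of the perturbation]
The condition $\sqrt T\zeta^2\to0$ is that of \cite{LJKW}, and it forces an error of larger order than $T^{-1/4}$. With a third derivative, Theorem~\ref{th:clt} gives the gradient with error $O_p(T^{-\alpha})$ for any $\alpha<1/3$. The unscaled effect $V(p+\zeta)-V(p-\zeta)$ is estimated at rate $T^{-1/2}$ for every $\varepsilon>0$, even though the experiment may never approach either counterfactual regime.
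\end{rema}

\begin{rema}[Non-stationarity]
With offer logging, Proposition~\ref{pr:ex} puts no smoothness condition on $\nu(t)$. What must stay fixed is the response $q_k(\cdot)$. Theorem~8 of \cite{LJKW} lets the response change at finitely many unknown times, and proves consistency. Neither result contains the other.
\end{rema}

\subsection{Variance estimator and confidence intervals}

For $x\in\X$ let $\hat\lambda_x=N_x/A_x$, and put
\[
\hat w_x=\frac{1}{Tv(\hat\lambda_x)}\sum_{j>L}R_j\{N_x(I_j)-\hat\lambda_xA_x(I_j)\},\qquad
\hat\sigma^2=\sum_{x\in\X}\frac{\hat w_x^2\,v(\hat\lambda_x)}{A_x/T}.
\]

\begin{theo}[Variance estimator]\label{th:var}
Under Assumptions~\ref{as:demand}--\ref{as:bal}, $\hat\sigma/\sigma\to1$ in probability. Hence the normal confidence intervals centered at $\hat\tau_{\RD}$, with standard error $\hat\sigma/\sqrt{T\zeta^2}$, have asymptotically exact coverage for the targets in Theorem~\ref{th:clt}.
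\end{theo}

\section{Optimality over All Designs}

We now compare with an experimenter who knows the system, observes all of $\F_t$, and may choose any price in $[p-\zeta,p+\zeta]$ adaptively. This experimenter is uncertain only about a scalar $u$ in the demand functions
\begin{equation}\label{eq:alt}
\lambda_{x,u}(p')=\lambda_x(p')+\frac{u\,h_x}{\zeta\sqrt T}\,(p'-p).
\end{equation}
Write $\E^u$, $\tau_u$ and $V_u'(p)$ for the expectation and the targets under \eqref{eq:alt}.

\begin{theo}[Local asymptotic minimax bound]\label{th:lower}
Suppose that Assumptions~\ref{as:demand}--\ref{as:zeta} hold and $\zeta\sqrt T\to\infty$. There are directions $h=h_T$, with $\|h\|=o(\zeta\sqrt T)$, for which the following holds. Let $\varphi\ge0$ be a bounded, continuous, even function that is nondecreasing on $[0,\infty)$, and let $Z\sim\N(0,1)$. For every sequence of designs with labels in $[-1,1]$ and of $\F_T$-measurable estimators $\tilde\tau$,
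\[
\sup_{c>0}\ \liminf_{T\to\infty}\ \sup_{|u|\le c}\ \E^u\,\varphi\Big(\frac{\sqrt{T\zeta^2}}{\sigma}(\tilde\tau-\tau_u)\Big)\ \ge\ \E\varphi(Z).
\]
The RD estimator with the user-level design attains equality. The bound also holds for the target $V_u'(p)$, and is attained under either of the additional conditions in Theorem~\ref{th:clt}.
\end{theo}

To first order, then, nothing is gained from knowing the service mechanism, observing its state, or adapting the design.

\section{The Birth--Death Queue Revisited}\label{sec:bd}

Take one exponential server of rate $\mu$, a fixed initial queue length, and join rates $\lambda_k(\cdot)$ for $k<K\le\infty$ that satisfy Assumption~\ref{as:demand} and do not depend on $T$. If $K=\infty$, assume $\limsup_k\lambda_k(p)<\mu$. The reward is the number of joins. Let $\bpi$ be the stationary law at price $p$, let $S_k=\sum_{i\ge k}\bpi_i$, and let $V_\infty=\mu(1-\bpi_0)$ be the stationary throughput. For finite $K$ this is the model of \cite{LJKW}.

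We recall the three estimators of that paper. Let $T_z$ and $N_z$ be the time and the number of joins under label $z$, and $T_{kz}$ the time at queue length $k$ under label $z$. Let $\hat S_k$ be the fraction of time with at least $k$ customers. Then
\[
\hat\tau_{\bar\lambda}=\frac{1}{2\zeta}\Big(\frac{N_+}{T_+}-\frac{N_-}{T_-}\Big),\qquad
\hat\tau_{\pi_0}=-\frac{\mu}{2\zeta}\Big(\frac{T_{0+}}{T_+}-\frac{T_{0-}}{T_-}\Big),
\]
\[
\hat\tau_{\WDE}=\frac{\mu(1-\hat S_1)}{\zeta}\sum_{k<K}\hat S_{k+1}\,\frac{\hat\lambda_k^+-\hat\lambda_k^-}{\hat\lambda_k^++\hat\lambda_k^-}.
\]
In the last sum $\hat\lambda_k^z=N_{kz}/A_{kz}$ for every $k$, and undefined terms are zero. Put
\[
\sigma^2_{\WDE}=\mu\bpi_0^2\sum_{k=1}^K\frac{S_k^2}{\bpi_k},\qquad
\sigma^2_{\pi_0}=2\sigma^2_{\WDE},\qquad
\sigma^2_{\bar\lambda}=\sigma^2_{\WDE}+\mu\sum_{k=1}^K\frac{(\bpi_k-\bpi_0S_k)^2}{\bpi_k}.
\]
These are the variances of \cite{LJKW}. The last is written as in the proof of their Theorem~5.

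\begin{theo}[Finite and infinite buffers]\label{th:bd}
Consider this queue with join logging, and suppose $\sqrt T\zeta^2\to0$.
\begin{enumerate}
\item[(a)] We have $V'(p)=V_\infty'(p)+O(T^{-1/2})$ and $\sigma^2\to\sigma^2_{\WDE}$. Suppose instead that offers arrive at rate $\nu$ and are logged, with $q_k=\lambda_k/\nu$ and $\sup_kq_k<1$. Then
\[
\sigma^2\to\mu\bpi_0^2\sum_{k=1}^K(1-q_{k-1})\frac{S_k^2}{\bpi_k}<\sigma^2_{\WDE}.
\]
\item[(b)] Under any design satisfying Assumption~\ref{as:bal}, $\sqrt{T\zeta^2}\,(\hat\tau_{\WDE}-V_\infty'(p))\Rightarrow\N(0,\sigma^2_{\WDE})$.
\item[(c)] Let $K=\infty$. Under the regenerative switchback, or an interval switchback with $l/\sqrt T\to\infty$ and $l/T\to0$,
\[
\sqrt{T\zeta^2}\,(\hat\tau_{\bar\lambda}-V_\infty'(p))\Rightarrow\N(0,\sigma^2_{\bar\lambda}),\qquad
\sqrt{T\zeta^2}\,(\hat\tau_{\pi_0}-V_\infty'(p))\Rightarrow\N(0,\sigma^2_{\pi_0}).
\]
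\end{enumerate}
\end{theo}

By Proposition~\ref{pr:bal}, part (b) contains Theorems~4 and~7 of \cite{LJKW} and removes the lower bound on the interval length in the former. Parts (b) and (c), with $\lambda_k$ constant in $k$, prove their conjecture.

\subsection{Two illustrations}\label{sec:illus}

\paragraph{Logging declined offers}
In the $M/M/1$ queue, $\sigma^2_{\WDE}=\lambda$, and the RD estimator with offer logging has limiting variance $\lambda(1-q)$. If $80\%$ of offers are accepted, the asymptotic variance falls by a factor of five.

\paragraph{Deterministic service}
Let $K=2$, let each service last one time unit, and let customers join at rate $\lambda=2-p$ when there is room. A departure leaves the system empty with probability $e^{-\lambda}$. Departures thus form a renewal process with mean spacing $1+e^{-\lambda}/\lambda$. It follows that $V=V_\infty+O(1/T)$ uniformly near $p=1$, where now $V_\infty=\lambda/(\lambda+e^{-\lambda})$. At $p=1$,
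\[
V_\infty'(1)=-\frac{2e}{(e+1)^2}\approx-0.393.
\]
The long-run fractions of time empty and full are $1-V_\infty$ and $1-V_\infty/\lambda$. Both equal $1/(e+1)$, so $S_1+S_2=1$. Under the user-level design with $\zeta\sqrt T\to\infty$, the WDE estimator therefore converges to $-1/(e+1)\approx-0.269$. The RD estimator is consistent and efficient, by Proposition~\ref{pr:ex}(i) and Theorems~\ref{th:clt} and~\ref{th:lower}.

\section{Implications for Practice}

For small price changes, modeling effort is better spent on demand than on service. The experimenter should log whatever customers respond to, and should keep a record of declined offers. Randomizing each customer is then asymptotically optimal, and the window $L$ need not be fixed before the data are collected.

The guarantees have limits. They do not apply if customers react to congestion information missing from the signal, or if price changes the service requirements of those who join. We do not treat continuous signals or a fixed $\zeta$. The results are asymptotic, and the remainder terms grow with $L$. In a slowly mixing system with little data, a correct queueing model may still help.

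\section{Proofs of Theorems~\ref{th:rep}--\ref{th:bd}}\label{sec:proofs}

\subsection{Notation and preliminaries}

Constants $C$ do not depend on $T$. We write $y\lesssim y'$, or $y=\tO(y')$, if $|y|\le T^{o(1)}y'$. The factor $T^{o(1)}$ is deterministic, and uniform over slots, signals, designs and tables. A quantity is \emph{negligible} if it is uniformly $O(T^{-r})$ for every $r$. Put $n_x(I)=N_x(I)+A_x(I)$.

By Assumption~\ref{as:mom} there is $B=T^{o(1)}$, with $B\ge\log^2T$, such that $\PP(U_j>B)$ is negligible under all the laws in that assumption. Indeed, take $B=T^{1/r_T}$ with $r_T\to\infty$ slowly. Let $G_j$ be the event that $U_i\le B$ for every slot $i$ in $I_j$.

Since $\pi_x\le\max_j\E_0[U_j\one\{U_j>x\}]\le C(1+x)^{-8}$, we have
\begin{equation}\label{eq:tail}
\sum_x\pi_x^{1/4}\le C,\qquad \lim_{\gamma\downarrow0}\,\sup_T\sum_{x:\pi_x\le\gamma}\pi_x^{1/4}=0.
\end{equation}
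Also $\max_{x>B}\pi_x$ is negligible, and hence so is $\sum_{x>B}\pi_x^{3/4}$.

Let $f$ be a function of $\omega_j$ with $|f|\le U_j$. Truncating $f$ at $\rho(j-s)^{-1/2}$ and using Assumptions~\ref{as:mom} and~\ref{as:forget} gives
\begin{equation}\label{eq:forget}
\E_\theta\big|\E_a[f\mid\F_s]-\E_af\big|\le C\rho(j-s)^{1/2}.
\end{equation}
If each $Y_j$ is $\F_j$-measurable, then the terms $Y_j-\E[Y_j\mid\F_{j-L}]$ are orthogonal at distances of $L$ or more. Therefore
\begin{equation}\label{eq:L2}
\E\Big(\sum_{j>L}\{Y_j-\E[Y_j\mid\F_{j-L}]\}\Big)^2\le2L\sum_{j>L}\E Y_j^2 .
\end{equation}

Call a table \emph{close} if $\|\theta-\lambda\|\le CT^{-\varepsilon}$. The tables $\theta^*$ and $\lambda^\pm$ are close. By \eqref{eq:LR}, for close $\theta,\theta'$,
\begin{equation}\label{eq:small}
|\log\Lambda_{I_j}(\theta',\theta)|\le CLB\|\theta'-\theta\|\lesssim\|\theta'-\theta\|\qquad\text{on }G_j.
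\end{equation}
The next three lemmas hold under Assumptions~\ref{as:demand}--\ref{as:zeta}, for every design. They are not used in the proof of Theorem~\ref{th:rep}.

\begin{lemm}[One window]\label{le:win}
Let $\theta$ be close, let $a$ be close and flat, let $j>L$, and let $f$ be as in \eqref{eq:forget}. Put $\Psi_{xj}=R_jM_x^0(I_j)\one_{G_j}/v_x$. Then:
\begin{enumerate}
\item[(a)] $\E_\theta\big|\E_\theta[\Lambda_{I_j}(a,\theta)f\one_{G_j}\mid\F_{j-L}]-\E_af\big|$ is negligible;
\item[(b)] $\E_\theta\big|\E_\theta[\Psi_{xj}\mid\F_{j-L}]-\E_0\Psi_{xj}\big|\lesssim T^{-\varepsilon}$;
\item[(c)] $\sum_x\big|T^{-1}\sum_{j>L}\E_0\Psi_{xj}-w_x\big|\lesssim T^{-1}$.
\end{enumerate}
\end{lemm}

\begin{lemm}[Exposure]\label{le:exp}
Let $\theta$ be close, let $\cT\subset(0,T]$ be a deterministic Borel set, and let $m=\E_0A_x(\cT)$. Then $\E_\theta|A_x(\cT)-m|\lesssim T^{-\varepsilon}m+\sqrt m+1$.
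\end{lemm}

\begin{lemm}[Expansion of the value]\label{le:taylor}
Let $a,a'$ be close and flat, and put $d=\|a'-a\|$ and $d_0=\|(a+a')/2-\lambda\|$. Then
\[
V(a')-V(a)=\sum_xw_x(a'_x-a_x)+\tO(dd_0+d^3+T^{-1}).
\]
\end{lemm}

We use the martingale central limit theorem in the following form. A sequence of square-integrable martingales started at zero has terminal values converging to $\N(0,1)$ if the total conditional variance tends to one in probability and the conditional Lindeberg condition holds \cite[Corollary 3.1]{HH}, \cite[Theorem II.5.1]{ABGK}. The latter condition holds when the jumps are uniformly $o(1)$. Under offer logging, we index martingales by offers.

\subsection{Proof of Theorem~\ref{th:rep}}

Let $a(s)$ be a path of admissible flat tables with $a(0)=\lambda$, whose coordinates have continuous, uniformly bounded derivatives $\dot a_x$. Differentiating \eqref{eq:LR} and applying Fubini's theorem gives
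\[
V(a(s))-V(\lambda)=\frac1T\int_0^s\E_{a(r)}\Big[\sum_jR_j\sum_x\dot a_x(r)\frac{N_x-a_x(r)A_x}{v(a_x(r))}\Big]dr.
\]
The variable in brackets is continuous in $r$ and bounded by $C(\sum_jU_j)^2$, whose moments are bounded uniformly in $r$. By Scheff\'e's lemma, $\PP_{a(r)}\to\PP_0$ in total variation as $r\to0$. So the integrand is continuous at zero, and the derivative of $V(a(s))$ there is $\sum_xw_x\dot a_x(0)$. This proves both derivative formulas.

For $i\le j$ put $H_{ij}=\E_0[R_j\mid\F_i]-\E_0R_j$. Interpolating between \eqref{eq:forget} and the bound $\|H_{ij}\|_{16}\le C$ gives
\begin{equation}\label{eq:H}
\|H_{ij}\|_8\le C\rho(j-i)^{1/30}\qquad(i<j).
\end{equation}
Thus $H_i=\sum_{j\ge i}H_{ij}$ satisfies $\|H_i\|_8\le C$. Write $M^0_{xi}$ and $n_{xi}$ for the totals over slot $i$. The martingale property gives $Tv_xw_x=\sum_i\E_0[M^0_{xi}H_i]$. Since $|M^0_{xi}|\le Cn_{xi}\le CU_i$, H\"older's inequality gives
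\[
|\E_0[M^0_{xi}H_i]|\le C(\E_0n_{xi})^{3/4}(\E_0[U_iH_i^4])^{1/4}\le C(\E_0n_{xi})^{3/4}.
\]
Averaging over $i$ and using concavity yields $|w_x|\le C\pi_x^{3/4}$.

Finally, the $M_x^0$ are orthogonal under $\PP_0$, with variances $T\pi_xv_x$. The last claim is Bessel's inequality. \qed

\subsection{Proof of Theorem~\ref{th:clt}}

We work under $\PP_{\theta^*}$. Put $M_{xz}=N_{xz}-\lambda_x^zA_{xz}$, so that $\E M_{xz}^2\le C\E A_x$. Let $\bar\X=\{x:\pi_x\ge T^{-2/3}/2\}$, which lies in $[0,B]$ for large $T$. Let $\kappa=T^{-\varepsilon}+T^{-1/6}$.

\paragraph{Step 1: a good event.}
Apply Lemma~\ref{le:exp}, Markov's inequality, and a union bound over the $T^{o(1)}$ signals $x\le B$. With probability tending to one, $U_j\le B$ for all $j$, and for all $x\le B$,
\begin{equation}\label{eq:good}
|A_x-T\pi_x|\lesssim T^{1-\varepsilon}\pi_x+\sqrt{T\pi_x}+1,\qquad n_x+M_{x+}^2+M_{x-}^2\lesssim T\pi_x+1.
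\end{equation}
On this event, for large $T$, we have $\X\subset\bar\X$, and $\pi_x\le2T^{-2/3}$ for $x\notin\X$. Moreover $A_x/(T\pi_x)\to1$ uniformly on $\bar\X$. By Assumption~\ref{as:bal}, we may also assume that $A_{xz}/(T\pi_x)\to1/2$ uniformly on $\X$. The errors $\delta_{xz}=\hat\lambda_x^z-\lambda_x^z=M_{xz}/A_{xz}$ then satisfy
\begin{equation}\label{eq:delta}
\delta_x:=\max_z|\delta_{xz}|\lesssim(T\pi_x)^{-1/2}\lesssim T^{-1/6}\qquad(x\in\X).
\end{equation}
Pathwise bounds below refer to this event.

\paragraph{Step 2: the true weights.}
Let $\ell_j^z=\Lambda_{I_j}(\lambda^z,\theta^*)$. This is the formula for $\hat\ell_j^{\,z}$ with the true rates, summed over all signals. By \eqref{eq:small}, the variables $Y_j=(\ell_j^+-\ell_j^-)R_j\one_{G_j}$ satisfy $|Y_j|\lesssim\zeta$. Lemma~\ref{le:win}(a) and \eqref{eq:L2} give
\begin{equation}\label{eq:oracle}
\E\Big|\frac1T\sum_{j>L}Y_j-2\zeta\tau\Big|\lesssim\frac{\zeta}{\sqrt T}+\frac1T,
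\end{equation}
where $1/T$ accounts for the first $L$ slots. Since $\zeta\le T^{-\varepsilon}$, the left side is $o(T^{-1/2})$.

\paragraph{Step 3: linearization.}
Put $\delta_x=\zeta$ for $x\notin\X$, and let $Q_j=\sum_x\delta_xn_x(I_j)$. By \eqref{eq:good} and \eqref{eq:delta},
\[
\max_jQ_j\lesssim\kappa,\qquad \frac1T\sum_{j>L}Q_j\le\frac LT\sum_x\delta_xn_x\lesssim T^{-1/2}.
\]
Signals outside $\X$ contribute only $\tO(T^{-2/3})$ to the second bound. The log ratio $r_j^z=\log(\hat\ell_j^{\,z}/\ell_j^z)$ satisfies $|r_j^z|\le CQ_j$. Since $\ell_j^z=1+\tO(\zeta)$,
\[
\hat\ell_j^{\,z}-\ell_j^z=r_j^z+\tO(\kappa Q_j).
\]
Next, the two labels recombine:
\[
\log\frac{\hat\ell_j^{\,+}}{\hat\ell_j^{\,-}}=\sum_{x\in\X}\Big[\{\eta(\hat\lambda_x^+)-\eta(\hat\lambda_x^-)\}N_x(I_j)-\{\psi(\hat\lambda_x^+)-\psi(\hat\lambda_x^-)\}A_x(I_j)\Big],
\]
and likewise for the true weights. For $x\in\X$,
\[
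\eta(\hat\lambda_x^z)-\eta(\lambda_x^z)=\frac{\delta_{xz}}{v_x}+\tO(\kappa\delta_x),\qquad
\psi(\hat\lambda_x^z)-\psi(\lambda_x^z)=\frac{\lambda_x\delta_{xz}}{v_x}+\tO(\kappa\delta_x).
\]
Hence
\[
r_j^+-r_j^-=\sum_{x\in\X}(\delta_{x+}-\delta_{x-})\frac{M_x^0(I_j)}{v_x}+\tO(\kappa Q_j)+O\Big(\sum_{x\notin\X}\zeta\, n_x(I_j)\Big).
\]
Multiply by $R_j/T$, recall that $|R_j|\le B$, and sum over $j>L$. The remainders total $\tO(\kappa T^{-1/2}+T^{-2/3})=o(T^{-1/2})$. With \eqref{eq:oracle}, we obtain
\begin{equation}\label{eq:lin}
2\zeta(\hat\tau_{\RD}-\tau)=\sum_{x\in\X}W_x(\delta_{x+}-\delta_{x-})+o_p(T^{-1/2}),\qquad W_x=\frac1T\sum_{j>L}\Psi_{xj}.
\end{equation}
With probability tending to one, the coefficients satisfy
\begin{equation}\label{eq:W}
|W_x-w_x|\lesssim T^{-\varepsilon},\qquad |W_x|\lesssim\pi_x\qquad(x\in\X).
\end{equation}
The first bound follows from Lemma~\ref{le:win}(b) and (c), \eqref{eq:L2}, and a union bound. The second follows from $|W_x|\lesssim n_x/T$.

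\paragraph{Step 4: the martingale limit.}
By \eqref{eq:W} and Theorem~\ref{th:rep},
\begin{equation}\label{eq:W2}
|W_x-w_x|\lesssim\min\{T^{-\varepsilon},\pi_x^{3/4}\}\le T^{-\varepsilon/3}\pi_x^{1/2}\qquad(x\in\X).
\end{equation}
By \eqref{eq:delta}, replacing $W_x$ with $w_x$ in \eqref{eq:lin} costs $\tO(T^{-1/2-\varepsilon/3})$.

For $x\in\bar\X$, Lemma~\ref{le:exp} gives $\E M_{xz}^2\le CT\pi_x$, and so
\[
\E\frac{|w_xM_{xz}|}{T\pi_x}\le CT^{-1/2}\pi_x^{1/4}.
\]
By the first part of \eqref{eq:tail}, replacing $A_{xz}$ with $T\pi_x/2$ in $\delta_{xz}$ costs $o_p(T^{-1/2})$. By the second part, so does enlarging $\X$ to $\bar\X$, because the added signals have $\pi_x\le2T^{-2/3}$. Thus
\[
\sqrt{T\zeta^2}\,(\hat\tau_{\RD}-\tau)=\frac1{\sqrt T}\sum_{x\in\bar\X}\frac{w_x}{\pi_x}(M_{x+}-M_{x-})+o_p(1).
\]
The leading term is the terminal value of a martingale. Its jumps are $O(T^{-1/3})$, since $|w_x|/\pi_x\le CT^{1/6}$ on $\bar\X$. Its total conditional variance is
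\[
\sum_{x\in\bar\X}\frac{w_x^2}{\pi_x^2}\sum_z\frac{v(\lambda_x^z)A_{xz}}{T}=\sigma^2+o_p(1),
\]
by Step~1, the bound $w_x^2/\pi_x\le C\pi_x^{1/2}$, and \eqref{eq:tail}. The martingale central limit theorem gives the first claim.

\paragraph{Step 5: the gradient.}
Apply Lemma~\ref{le:taylor} to $\lambda^-$ and $\lambda^+$, for which $d\le C\zeta$ and $d_0\le C\zeta^2$. This gives
\[
2\zeta\tau=\sum_xw_x(\lambda_x^+-\lambda_x^-)+\tO(\zeta^3+T^{-1}).
\]
We have $\sum_x|w_x|\le C$. Also $\lambda_x^+-\lambda_x^--2\zeta\lambda_x'(p)$ is $O(\zeta^2)$, and is $O(\zeta^3)$ if third derivatives are bounded. Under either stated condition, $\zeta(\tau-V'(p))=o(T^{-1/2})$. \qed

\subsection{Proof of Theorem~\ref{th:var}}

On the good event, $|\hat\lambda_x-\lambda_x|\lesssim\kappa$ for $x\in\X$. Hence $|\hat w_x-W_x|\lesssim\kappa n_x/T\lesssim\kappa\pi_x$. With \eqref{eq:W2}, this gives $\sum_{x\in\X}(\hat w_x-w_x)^2/\pi_x\to0$ in probability. Uniformly on $\X$, both $v(\hat\lambda_x)/v_x$ and $A_x/(T\pi_x)$ tend to one. By \eqref{eq:tail}, the signals outside $\X$ contribute $o(1)$ to $\sigma^2$. The triangle inequality in $\ell^2$ now gives $\hat\sigma-\sigma\to0$ in probability. \qed

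\subsection{Proof of Theorem~\ref{th:lower}}

We use the H\'ajek--Le Cam theorem in the following form \cite[Theorem 3.11.5]{VW}. Suppose that for each $u\in\mathbb R$ the log likelihood ratio of $u$ to $0$ is $u\Gamma_T-u^2/2+o_p(1)$, with $\Gamma_T\Rightarrow\N(0,1)$ under $u=0$. Suppose also that the targets satisfy $r_T(\tau_u-\tau_0)\to u$. Then every estimator sequence satisfies
\[
\sup_{F\text{ finite}}\liminf_T\max_{u\in F}\E^u\varphi(r_T(\tilde\tau-\tau_u))\ge\E\varphi(Z).
\]

\paragraph{The direction.}
Let $\gamma=\max\{1/\log T,\,1/(\zeta\sqrt T)\}$, and let $\sigma_\gamma^2$ be the part of the sum in \eqref{eq:def} with $\pi_x\ge\gamma$. By \eqref{eq:tail}, $\sigma_\gamma/\sigma\to1$. Put
\[
h_x=\frac{w_xv_x}{\sigma_\gamma\pi_x}\one\{\pi_x\ge\gamma\},\qquad\text{so that}\quad
\sum_x\frac{\pi_xh_x^2}{v_x}=1,\quad\sum_xw_xh_x=\sigma_\gamma .
\]
Theorem~\ref{th:rep} gives $\|h\|\le C\gamma^{-1/4}$. Hence $\|h\|\lesssim1$ and $\|h\|=o(\zeta\sqrt T)$.

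The alternatives \eqref{eq:alt} share the baseline table $\lambda$, and so share $\pi$, $w$ and $\sigma$. Thus $V_u'(p)-V_0'(p)=u\sigma_\gamma/(\zeta\sqrt T)$. Lemma~\ref{le:taylor}, applied to the pairs $\lambda^\pm$ and $\lambda^\pm\pm uh/\sqrt T$, gives
\[
\zeta(\tau_u-\tau_0)=u\sigma_\gamma/\sqrt T+\tO(T^{-1/2-\varepsilon}).
\]
Both targets therefore meet the required condition, with $r_T=\zeta\sqrt T/\sigma$.

\paragraph{The likelihood.}
Fix any sequence of designs and work under $u=0$. Put $dM=dN-\theta^*dA$ and
\[
\Gamma=\frac1{\sqrt T}\int\frac{h_xz}{v(\theta^*)}\,dM,\qquad
\mathcal I=\frac1T\int\frac{h_x^2z^2}{v(\theta^*)}\,dA .
\]
Since $z^2\le1$, Lemma~\ref{le:exp} gives $\mathcal I\le1+o_p(1)$ and $\E\mathcal I\le C$. Alternative $u$ adds $\beta=uh_xz/\sqrt T$ to the table. Taylor's theorem gives
\[
\eta(\theta^*+\beta)-\eta(\theta^*)=\frac{\beta}{v(\theta^*)}+O(\beta^2),
\]
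\[
\psi(\theta^*+\beta)-\psi(\theta^*)-\theta^*\{\eta(\theta^*+\beta)-\eta(\theta^*)\}=\frac{\beta^2}{2v(\theta^*)}+O(|\beta|^3).
\]
The integral of the first remainder against $dM$ has variance $O(\|\beta\|^2)$. The integral of the second against $dA$ has $L^1$ norm $O(\|\beta\|)$. By \eqref{eq:LR}, the log likelihood ratio is $u\Gamma-u^2\mathcal I/2+o_p(1)$.

\paragraph{Topping up the information.}
Let $\mathcal I'=(1-\mathcal I)_+$. Give the experimenter one more observation $Z'$, with conditional law $\N(u\sqrt{\mathcal I'},1)$ given $\F_T$. Any original estimator remains available. The log likelihood ratio becomes
\[
u(\Gamma+\sqrt{\mathcal I'}Z')-\tfrac12u^2(\mathcal I+\mathcal I')+o_p(1),\qquad\text{where }\mathcal I+\mathcal I'=1+o_p(1).
\]
Under $u=0$, $Z'$ is standard normal and independent of $\F_T$. Write it as a sum of $T$ independent $\N(0,1/T)$ variables, and append these, multiplied by $\sqrt{\mathcal I'}$, to the martingale $\Gamma$. The jumps of $\Gamma$ are $o(1)$, and the appended increments satisfy the Lindeberg condition. Hence $\Gamma+\sqrt{\mathcal I'}Z'\Rightarrow\N(0,1)$, and the lower bounds follow.

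\paragraph{Attainment.}
Along any bounded sequence $u_T$, the functions \eqref{eq:alt} eventually satisfy Assumption~\ref{as:demand} with $b/2$ in place of $b$. The baseline table is unchanged. Proposition~\ref{pr:bal} and Theorem~\ref{th:clt} therefore apply along that sequence. Since $\varphi$ is bounded and continuous, the risk converges to $\E\varphi(Z)$ uniformly on $|u|\le c$. \qed

\subsection{Proof of Theorem~\ref{th:bd}}

Proposition~\ref{pr:ex}(ii) applies, and we may take $\varepsilon=1/4$. For an admissible flat table $a$, the ratios $\bpi_{k+1}(a)/\bpi_k(a)=a_k/\mu$ are bounded. For large $k$ they are also bounded by a constant less than one. So $S_k(a)\le C\bpi_k(a)$, and both decay geometrically, uniformly in $a$. Termwise differentiation of the product formula for $\bpi(a)$ gives
\begin{equation}\label{eq:lip}
\Big|\log\frac{\bpi_k(a)}{\bpi_k}\Big|\le C(k+1)\|a-\lambda\|,\qquad \sum_k|S_k(a)-S_k|\le C\|a-\lambda\|.
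\end{equation}
It also gives the formula of \cite[Theorem 1]{LJKW}, now for $K\le\infty$:
\begin{equation}\label{eq:Vinf}
V_\infty'(p)=\sum_k\bpi_kD_k\lambda_k'(p),\qquad D_k=\frac{\bpi_0S_{k+1}}{\bpi_{k+1}},\qquad \bpi_kD_k=\frac{\mu\bpi_0S_{k+1}}{\lambda_k}.
\end{equation}
The $D_k$ are bounded. With the conventions $D_{-1}=0$ and $\lambda_KD_K=0$, they satisfy
\[
\lambda_kD_k-\mu D_{k-1}=V_\infty-\mu\one\{k>0\}.
\]
Let $M_k^\uparrow$ and $M_k^\downarrow$ be the compensated counts of jumps $k\to k+1$ and $k+1\to k$ during $(s,t]$. Apply Dynkin's formula to $g(k)=\sum_{i<k}D_i$, and use the fact that joins equal departures plus $X_t-X_s$. At the constant price $p$, this gives
\begin{align}
\int_s^t(\mu\one\{X_r>0\}-V_\infty)\,dr&=\sum_kD_k(M_k^\uparrow-M_k^\downarrow)-\big[g(X)\big]_s^t,\label{eq:dyn1}\\
N((s,t])-(t-s)V_\infty&=\sum_k\{D_kM_k^\uparrow+(1-D_k)M_k^\downarrow\}+\big[X-g(X)\big]_s^t.\label{eq:dyn2}
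\end{align}
The same identities hold at prices $p\pm\zeta$, with the corresponding $D_k$, $g$ and $V_\infty$.

\paragraph{Part (a).}
Take the covariance of \eqref{eq:dyn2} on $(0,T]$ with $M_k^\uparrow=M_k^0$. The boundary term is bounded in $L^2$, so $w_k=\pi_kD_k+O(\sqrt{\pi_k/T})$. By geometric ergodicity, recorded in \eqref{eq:geo} below, $\sum_{k<K}|\pi_k-\bpi_k|=O(1/T)$. Hence
\begin{equation}\label{eq:wD}
\sum_k|w_k-\bpi_kD_k|=O(T^{-1/2}).
\end{equation}
This gives the claim for $V'(p)$. Dominated convergence gives $\sigma^2\to\sum_k\bpi_k\lambda_kD_k^2=\sigma^2_{\WDE}$.

Under offer logging, $\pi_k$ is multiplied by $\nu$. So is $w_k$, which is now the derivative of the same value function with respect to $q_k$. Also $v_k=\lambda_k(1-q_k)/\nu$. The $k$th term of $\sigma^2$ is therefore multiplied by $1-q_k$.

\paragraph{Part (b).}
Put $W_k=\mu(1-\hat S_1)\hat S_{k+1}/\lambda_k$. We verify \eqref{eq:lin} and \eqref{eq:W} for these coefficients.

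Using common Poisson clocks, the experimental queue lies between the queues with flat tables $\lambda\pm C\zeta$, whatever the design. By \eqref{eq:geo}, each empirical tail frequency of these two queues is within $O(T^{-1/2})$ of its stationary value in $L^1$. Sum over $k\le B$ and use \eqref{eq:lip}; the terms with $k>B$ are negligible on the good event. With probability tending to one, $\sum_k|\hat S_k-S_k|\le C\zeta+\tO(T^{-1/2})$, and therefore
\begin{equation}\label{eq:Wsum}
\sum_k|W_k-\bpi_kD_k|\le C\zeta+\tO(T^{-1/2}).
\end{equation}
Also $W_k\lesssim\pi_k+1/T$. For finite $K$ this is immediate, since the $\pi_k$ are bounded below. For $K=\infty$ it follows from \eqref{eq:good} and $S_k\le C\bpi_k$. These two bounds and \eqref{eq:wD} give \eqref{eq:W}.

The ratios in $\hat\tau_{\WDE}$ lie in $[-1,1]$. So the states outside $\X$ contribute $\tO(T^{-2/3})$ to $\zeta\hat\tau_{\WDE}$, and likewise to $\zeta V'_\infty(p)$. For $k\in\X$,
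\[
\lambda_k\frac{\hat\lambda_k^+-\hat\lambda_k^-}{\hat\lambda_k^++\hat\lambda_k^-}=\zeta\lambda_k'(p)+\frac{\delta_{k+}-\delta_{k-}}2+O(\zeta^2)+\tO(\kappa\delta_k).
\]
Multiply by $W_k$ and sum. By \eqref{eq:delta}, \eqref{eq:Vinf}, \eqref{eq:Wsum} and $\zeta^2=o(T^{-1/2})$,
\[
2\zeta(\hat\tau_{\WDE}-V_\infty'(p))=\sum_{k\in\X}W_k(\delta_{k+}-\delta_{k-})+o_p(T^{-1/2}).
\]
Step~4 of the proof of Theorem~\ref{th:clt} now applies without change, and part (a) identifies the variance.

\paragraph{Part (c).}
For each label $z$, sum \eqref{eq:dyn1} or \eqref{eq:dyn2} over the intervals or cycles with that label. Call the resulting martingale $\mathcal M_z$. For the interval switchback, the boundary terms have total expected size $O(T/l)=o(\sqrt T)$. For the regenerative switchback they vanish on complete cycles, leaving $O_p(1)$.

By Proposition~\ref{pr:bal} and Lemma~\ref{le:exp}, $T_{kz}/T\to\bpi_k/2$ in probability for each $k$ and $z$. Both sides sum to one over $(k,z)$, so the convergence also holds in $\ell^1$. In particular $T_z/T\to1/2$. By \eqref{eq:lip} and \eqref{eq:Vinf}, $V'_\infty(p')-V'_\infty(p)=O(|p'-p|)$. So the central difference quotient of $V_\infty$ is $V_\infty'(p)+O(\zeta)$. Hence, for either estimator,
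\[
\sqrt{T\zeta^2}\,(\hat\tau-V_\infty'(p))=T^{-1/2}(\mathcal M_+-\mathcal M_-)+o_p(1).
\]
The two martingales have bounded jumps and run on disjoint time sets. The coefficients $D_k$ at prices $p\pm\zeta$ are uniformly bounded and converge to those at $p$. Since $\bpi_k\lambda_k=\mu\bpi_{k+1}$, the total conditional variance converges to
\[
2\sum_k\bpi_k\lambda_kD_k^2=\sigma^2_{\pi_0}\quad\text{for \eqref{eq:dyn1}},\qquad
\sum_k\bpi_k\lambda_k\{D_k^2+(1-D_k)^2\}=\sigma^2_{\bar\lambda}\quad\text{for \eqref{eq:dyn2}}.
\]
The martingale central limit theorem completes the proof. \qed

\appendix
\section{Additional Proofs}\label{app}

\subsection{Lemmas}

\begin{proof}[Proof of Lemma~\ref{le:win}]
(a) By \eqref{eq:LR}, the inner conditional expectation equals $\E_a[f\one_{G_j}\mid\F_{j-L}]$. The $L^1$ cost of removing the indicator is at most $\E[U_j\one_{G_j^c}]$, computed under the law that follows $\theta$ until $j-L$ and $a$ afterwards. This is negligible by Cauchy--Schwarz and the choice of $B$. Now apply \eqref{eq:forget} and Assumption~\ref{as:zeta}.

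(b) Let $a$ be the flat table obtained from $\lambda$ by adding $1/T$ in coordinate $x$. On $G_j$, \eqref{eq:LR} and \eqref{eq:small} give
\[
T\{\Lambda_{I_j}(a,\theta)-\Lambda_{I_j}(\lambda,\theta)\}=T\{\Lambda_{I_j}(a,\lambda)-1\}\Lambda_{I_j}(\lambda,\theta)=\frac{M_x^0(I_j)}{v_x}+\tO(T^{-\varepsilon}).
\]
Multiply by $R_j\one_{G_j}$ and apply (a) to both $a$ and $\lambda$. A negligible error remains negligible after multiplication by $T$. So $\E_\theta[\Psi_{xj}\mid\F_{j-L}]$ is within $\tO(T^{-\varepsilon})$, in $L^1$, of the number $T(\E_aR_j-\E_0R_j)$. The case $\theta=\lambda$ shows that $\E_0\Psi_{xj}$ is equally close to that number.

(c) For $x>B$ we have $\Psi_{xj}=0$, and $\sum_{x>B}|w_x|$ is negligible by Theorem~\ref{th:rep}. For $x\le B$, start from $Tv_xw_x=\sum_j\sum_{i\le j}\E_0[R_jM^0_{xi}]$. The terms with $j\le L$ total $O(L^2)$. A term with $i\le j-L$ equals $\E_0[H_{ij}M^0_{xi}]$, which is negligible by \eqref{eq:H}. Inserting $\one_{G_j}$ in the remaining terms has negligible cost. The error for each $x\le B$ is thus $\tO(1/T)$, and there are $T^{o(1)}$ such signals.
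\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:exp}]
Let $f_j=A_x(\cT\cap(j-1,j])$ and $Y_j=\Lambda_{I_j}(\lambda,\theta)f_j\one_{G_j}$. By \eqref{eq:small}, $0\le Y_j\lesssim1$ and $|Y_j-f_j\one_{G_j}|\lesssim T^{-\varepsilon}Y_j$. By Lemma~\ref{le:win}(a), $\sum_{j>L}\E_\theta[Y_j\mid\F_{j-L}]$ is within $\tO(1)$ of $m$ in $L^1$. In particular $\sum_{j>L}\E_\theta Y_j^2\lesssim\sum_{j>L}\E_\theta Y_j\lesssim m+1$. Then \eqref{eq:L2} gives
\[
\E_\theta\Big|\sum_{j>L}Y_j-m\Big|\lesssim\sqrt m+1 .
\]
Replacing $Y_j$ by $f_j\one_{G_j}$ costs $\tO(T^{-\varepsilon}(m+1))$. Removing the indicators and restoring the first $L$ slots costs $\tO(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:taylor}]
On $G_j$, consider the map $a\mapsto\Lambda_{I_j}(a,\lambda)$ on the convex set of close flat tables. By \eqref{eq:LR} and \eqref{eq:small}, its derivatives of order at most three, in directions of norm one, are $\tO(1)$. Its derivative at $\lambda$ in direction $h$ is $\sum_xh_xM_x^0(I_j)/v_x$. Expand symmetrically about $(a+a')/2$, and then move the first derivative to $\lambda$. This gives
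\[
\Lambda_{I_j}(a',\lambda)-\Lambda_{I_j}(a,\lambda)=\sum_x(a'_x-a_x)\frac{M_x^0(I_j)}{v_x}+\tO(dd_0+d^3).
\]
Multiply by $R_j\one_{G_j}/T$, take $\E_0$, and sum over $j>L$. Lemma~\ref{le:win}(a) identifies the left side as $V(a')-V(a)+\tO(1/T)$, and Lemma~\ref{le:win}(c) identifies the right side.
\end{proof}

\subsection{Proofs of Propositions}

\begin{proof}[Proof of Proposition~\ref{pr:ex}]
In every case, $U_j$ is at most a constant times the sum of $1$, the queue length at time $j-1$, and the number of offers in slot $j$. For Assumption~\ref{as:mom} it suffices to bound the moments of the queue length.

For Assumption~\ref{as:forget}, run two copies under the flat table $a$ from time $s$. One starts from the realized state, and the other from an independent state drawn under $\PP_a$. Once both are empty at the same time, they can be made to agree. It suffices to bound the probability that this has not happened by time $j-1$.

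(i) The queue length is bounded. Take $\F_t$ not to reveal unfinished requirements, and let $t_0=\lceil Ks_0\rceil$. From any history, with probability at least $2^{-K}e^{-\bar\nu t_0}$, every customer present needs at most $s_0$ more service and no offer arrives for $t_0$ time units. The system is then empty at the end of that period. Two independent copies therefore meet within a geometrically bounded number of such periods.

(ii) Use common Poisson clocks and common uniform variables for joining. Under any design and admissible tables, the queue is dominated by a birth--death chain with birth rates $\bar\nu q_k+C\delta_0$ for $k<K$ and death rate $\mu$. No monotonicity of $q_k$ is needed, since the order could be reversed only when the two lengths are equal. For small $\delta_0$ and $c>0$, the generator of this chain applied to $e^{ck}$ is at most $C-c'e^{ck}$, with $c'>0$. The chain therefore has exponential moments bounded uniformly in time. Its hitting time of zero from state $i$ exceeds $t$ with probability at most $Ce^{ci-c''t}$, with $c''>0$.

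Start the dominating chain from the larger of the two states. Both copies are empty when it hits zero, which proves both assumptions. For constant $\nu$, coupling with a stationary copy also gives
\begin{equation}\label{eq:geo}
\sum_k\big|\PP_a(X_t=k\mid X_0=i)-\bpi_k(a)\big|\le Ce^{ci-c''t},
\end{equation}
uniformly over admissible flat $a$.

(iii) Attach a service requirement and a uniform variable to every offer. The workload is dominated by that of an $M/G/1$ queue with arrival rate $\bar\nu\sup_kq_k+C\delta_0$, which is stable for small $\delta_0$. We use the following standard facts about a stable $M/G/1$ queue whose service times have all moments \cite[Chapter X]{As}, \cite[Chapter 3]{Gut}. The stationary workload, the busy period, and the number served in a busy period have all moments. The time to empty from workload $y$ has $r$th moment at most $C_r(1+y)^r$.

Our queue length is at most the number served in the current busy period of the stationary dominating queue, so its moments are bounded. For the coupling, start the dominating queue from the larger of the two workloads. Both copies are empty when it empties, and this time has bounded moments of every order. Markov's inequality gives $\rho(n)=O(n^{-r})$ for every $r$.
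\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:bal}]
The conclusions $\X\subset\bar\X\subset[0,B]$ and $\max_{\bar\X}|A_x/(T\pi_x)-1|\to0$, from Step~1 of the proof of Theorem~\ref{th:clt}, do not use balance. So it suffices to show that $A_{x+}-A_{x-}=o_p(T\pi_x)$ uniformly on $\bar\X$. By a union bound, we may discard any term whose $L^1$ norm is $\tO(T^{1-c}\pi_x)$ for a fixed $c>0$. Since $T\pi_x\ge T^{1/3}/2$ on $\bar\X$, this includes terms of size $\tO(\sqrt{T\pi_x}+1)$.

\emph{User-level design.} Under join logging, $A_{x+}=A_{x-}$. Under offer logging, $A_{x+}-A_{x-}$ is a martingale with second moment $\E A_x\le CT\pi_x$.

\emph{Interval switchback.} Let $z_i$ be the coins, and let $m_{xi}$ be the expected exposure at $x$ in interval $i$ under $\PP_0$. Given the coins, the sets of times with each label are deterministic. Lemma~\ref{le:exp}, applied conditionally, lets us replace $A_{x+}-A_{x-}$ by $\sum_iz_im_{xi}$. If $l\le T^{1/4}$, this sum has variance at most $CT^{1/4}\cdot T\pi_x$. Its $L^1$ norm is then $O(T^{1-1/24}\pi_x)$.

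In the birth--death queue, \eqref{eq:geo} gives $\sum_iz_im_{ki}=\bpi_k(T_+-T_-)+O(1)$, uniformly in $k$. If $l=o(T)$, then $T_+-T_-=O_p(\sqrt{Tl})=o_p(T)$, and the claim follows.

\emph{Regenerative switchback.} The cycles, together with their coins $z_i$, are i.i.d. Their lengths have uniformly exponential tails, by the drift bound in the proof of Proposition~\ref{pr:ex}(ii) and the lower bound on the rates. Let $Y_{ki}$ be the time spent at $k$ in cycle $i$, and let $k_r$ be the regeneration state. Then
\[
\E[Y_{ki}\mid z_i=z]=\frac{\bpi_k(\lambda^z)}{\bpi_{k_r}(\lambda^z)\,\big(\lambda^z_{k_r}+\mu\one\{k_r>0\}\big)},
\]
where $\lambda_K^z=0$. For $k\in\bar\X$, \eqref{eq:lip} gives $|\E z_iY_{ki}|\lesssim\zeta\pi_k$ and $\E Y_{ki}\le C\pi_k$. Truncating cycle lengths at $\log^2T$ gives $\E Y_{ki}^2\lesssim\pi_k$.

The number $n$ of cycles begun before $T$ is a stopping time with mean $O(T)$. Wald's identities give
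\[
\E\Big|\sum_{i\le n}z_iY_{ki}\Big|\lesssim T\zeta\pi_k+\sqrt{T\pi_k}.
\]
This sum differs from $A_{k+}-A_{k-}$ by at most the initial delay plus the overshoot of the last cycle. Both have mean $\tO(1)$, which completes the proof.
\end{proof}

\end{document}
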